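# ROC AND LOWER BOUNDS FOR A TRANSLATED UNIMODAL DISTRIBUTION: FROM GAUSS TO HODGES AND LEHMANN

Claude

*Autonomous unpublished manuscript*

Let $X$ and $Y$ be independent with a common unimodal distribution of variance 1. For every $\mu\ge 5/4$ we find the least value of $P(X\le Y+\mu)$, the area under the ROC curve for a translation by $\mu$. For $0<\mu\le 5/4$ we give a closed formula within $0.01$ of the least value, and an expansion with error $O(\mu^6)$. As $\mu\to0$ the centered extremal distributions converge to the parabola of Hodges and Lehmann. Away from the center they are staircases whose steps have width asymptotic to $3\mu/2$, the width occurring in Gauss's inequality.

**1. Introduction.** We study

$$A(\mu)=\inf P(X\le Y+\mu),\qquad \mu>0,\tag{1}$$

where $X$ and $Y$ are independent and have the *same* unimodal distribution, with variance 1. A distribution attaining (1) is called *least favorable*. We allow an atom at the mode. Spreading the atom over a short interval shows that this does not change the infimum.

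For continuous distributions the probability in (1) is the area under the Receiver Operating Characteristic (ROC) curve (Bamber [1]). A common distribution describes a known signal added to noise and detected by a linear statistic: the signal translates the statistic without changing its shape. Thus $A(\mu)$ is the area guaranteed by unimodality at signal-to-noise ratio $\mu$.

Clarkson, Denny and Shepp [2] bounded $P(X\le Y+\mu)$ when the two distributions may differ. Their upper bound, for symmetric bounded densities, is attained by an identically distributed pair, so it cannot be improved for translations. We ask how far their lower bound can be improved. That bound assumes equal means, unit variances and unimodality, with one variable strongly unimodal, and it equals $1/2$ at $\mu=2\sqrt6$. Ion, Klaassen and van den Heuvel [8] raised this value to $113/117$.

For a common distribution more is known. Hodges and Lehmann [6] proved that $X-Y$ is then unimodal, with no need for strong unimodality. Since $X-Y$ is also symmetric, Gauss's inequality (Lemma 2 of [2]) gives

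$$A(\mu)\ge\begin{cases}1/2+\mu/(2\sqrt6),&\mu\le\sqrt{8/3},\\ 1-4/(9\mu^2),&\mu\ge\sqrt{8/3}.\end{cases}\tag{2}$$

This is the best earlier bound that we know. Theorems 4 and 8 below give the middle row of the following table.

| $\mu$ | $1/2$ | $1$ | $3/2$ | $2$ | $2\sqrt6$ |
|---|---|---|---|---|---|
| Bound (2) | 0.602 | 0.704 | 0.806 | 0.889 | 0.9815 |
| $A(\mu)$ | 0.631 | 0.743 to 0.748 | $5/6$ | 0.894 | 0.9816 |
| Gaussian area | 0.638 | 0.760 | 0.856 | 0.921 | 0.9997 |

At each of these values, a Gaussian assumption overstates the area by less than $0.03$.

The other close result is the theorem of Hodges and Lehmann [7] behind the efficiency bound $0.864$ for the Wilcoxon test. Among centered densities of variance 1, $\int f^2$ is minimized by

$$\pi(x)=\frac{3}{20\sqrt5}(5-x^2)_+,\qquad \int\pi^2=\frac3{5\sqrt5}.\tag{3}$$

This bounds the slope of the area at $\mu=0$ for each fixed density, but gives no bound at a fixed $\mu$.

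Sharp inequalities for a single unimodal or log-concave variable are treated in [8] and by Grechuk and Zabarankin [5]. Those problems are linear in the distribution. Ours is quadratic and not convex, and the theorem of Dubins [4], used in [2], no longer reduces it to a bounded number of uniform components. We use first variations instead; see Mattner [10] for multiplier methods in extremal problems for distributions. We also rearrange mass within a set on which the quadratic term vanishes, as Motzkin and Straus [11] do for graphs.

Section 2 reduces a penalized problem to step functions. Section 3 finds $A(\mu)$ for $\mu\ge5/4$. For smaller $\mu$ we do not obtain an exact formula, and Section 4 gives upper and lower estimates. Section 5 describes the least favorable distributions as $\mu\to0$.

**2. Khinchin's theorem—reduction to step functions.** We divide the variables by $\mu$ and put $v=\mu^{-2}$. For a finite signed measure $F$ let

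$$Q(F)=(F\otimes F)\{(x,y):|x-y|\le1\}.$$

By the symmetry of $X-Y$, the number $2A(\mu)-1$ is the infimum of $Q$ over centered unimodal distributions of variance $v$.

A finite measure is *unimodal at* $m$ if it has the form $F=a\delta_m+f\,dx$, with $f$ nondecreasing to the left of $m$ and nonincreasing to the right. Let $U_{m,z}$ be the uniform distribution between $m$ and $z$, with $U_{m,m}=\delta_m$. Khinchin's theorem says that the measures unimodal at $m$ are the mixtures of the $U_{m,z}$. Apart from $m$, the support of the mixing measure is

$$\Sigma=\{z\ne m: f\text{ is not a.e. constant in any neighborhood of }z\}.$$

Weak limits of unimodal distributions are unimodal, and limits of modes are modes. For these facts see Chapter 1 of [3]. A unimodal $F$ has at most one atom, so $F\otimes F$ does not charge $\{|x-y|=1\}$. Hence $Q$ is weakly continuous on unimodal distributions.

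Put

$$I(F)=Q(F)+2\int x^2\,dF.$$

An *$M$-minimizer* is a measure minimizing $I$ among unimodal measures of mass $M>0$. One exists, by tightness and lower semicontinuity.

For a nonzero unimodal $F$ with finite second moment, define

$$\phi(x)=F([x-1,x+1])+x^2-c,\qquad \Phi(z)=\int_m^z\phi(x)\,dx,$$

where $c$ is chosen so that $\int\phi\,dF=0$. If $G$ has the same mass as $F$, then

$$I(G)-I(F)=2\int\phi\,d(G-F)+Q(G-F).\tag{4}$$

We call $F$ *stationary at* $m$ if $\int\phi\,dU_{m,z}\ge0$ for all $z$. An $M$-minimizer is stationary at each of its modes: take $G=(1-\varepsilon)F+\varepsilon MU_{m,z}$ in (4). Since $\int\phi\,dF=0$, Khinchin's theorem shows that a stationary $F$ satisfies

$$(z-m)\Phi(z)\ge0\ \text{ for all }z,\qquad \Phi=0\ \text{ on }\Sigma,\qquad a\,\phi(m)=0.\tag{5}$$

LEMMA 1. *If $F$ is stationary at $m$, then $\Sigma$ has finitely many points outside $[m-1,m+1]$, and any two of them are more than 1 apart.*

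PROOF. We treat the right side. The set $\Sigma$ is bounded above because $\Phi(z)\to\infty$. On $(m+1,\infty)$ the function $\phi$ is locally absolutely continuous, with

$$\phi'(x)=f(x+1)-f(x-1)+2x\quad\text{a.e.}$$

By (5) it vanishes at the points of $\Sigma$ in this half-line.

Let $z>m+1$ be a point of $\Sigma$ such that $f$ is constant on $(z,z+1)$. Suppose that $y\in\Sigma$, $y>m+1$ and $z-1\le y<z$. On $(y,z)$ the term $f(x+1)$ is constant and $f(x-1)$ is nonincreasing, so $\phi$ is strictly convex. As $\phi(y)=\phi(z)=0$, we get $\int_y^z\phi<0$, contrary to (5).

Thus the next point $y$ of $\Sigma\cap(m+1,\infty)$ below $z$, if there is one, satisfies $y<z-1$, and $f$ is constant on $(y,y+1)$. The lemma follows by induction, starting from the largest point of $\Sigma$. □

We call the points of $\Sigma\cup\{m\}$ *nodes*.

THEOREM 2. *Every $M$-minimizer has an atom and finitely many nodes. Any two nodes are more than 1 apart.*

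PROOF. We first show that the modes of an atomless minimizer cannot fill an interval. Suppose that the set of modes is $[\alpha,\beta]$, with $\alpha<\beta$. Stationarity at each mode gives $\phi\ge0$ on $[\alpha,\beta]$. Relative to an interior mode, $\alpha$ and $\beta$ belong to $\Sigma$, so $\int_\alpha^\beta\phi=0$. Hence $\phi=0$ on $[\alpha,\beta]$. But Lemma 1, applied at $\alpha$ and at $\beta$, shows that $f$ is a step function on $(\alpha+1,\infty)$ and on $(-\infty,\beta-1)$. So $\phi'(x)-2x$ is a step function on $(\alpha,\beta)$, a contradiction.

Now let $F$ be a minimizer with mode $m$, and suppose that $z\in\Sigma\cap(m,m+1]$. The restriction of $F$ to $[m,z]$ is $a\delta_m$ plus a mixture of the $U_{m,y}$ with $y\in\Sigma\cap(m,z]$. By (5) it integrates $\phi$ to zero, and so does $U_{m,z}$. Replace this restriction by the multiple of $U_{m,z}$ with the same mass. The resulting measure $G$ is atomless and unimodal at $m$. The difference $G-F$ has mass zero and is carried by an interval of length at most 1, so $Q(G-F)=0$. By (4), $G$ is a minimizer. The same operation is available on the left.

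If $a=0$, or if $\Sigma$ meets $[m-1,m+1]$, at most two such operations produce an atomless minimizer whose density is constant on a small interval on each side of $m$. Its modes fill an interval, which is impossible. Hence $a>0$ and $\Sigma$ misses $[m-1,m+1]$. Lemma 1 completes the proof. □

Call a node *isolated* if its distance from the set of other nodes exceeds 1. Write $w(z)=f(z-)-f(z+)$.

LEMMA 3. *Let $F$ be stationary at $m$ and let $z$ be an isolated node. If $z=m$, assume that $a>0$. Then*

$$F(\{z\})+f(z-)+f(z+)=c-z^2,\tag{6}$$

$$0<w(z)\le2z\ \text{ if }z>m,\qquad w(z)=2z\ \text{ if }z=m,\qquad 2z\le w(z)<0\ \text{ if }z<m.\tag{7}$$

*If $z<z'=z+h$ are consecutive isolated nodes to the right of $m$, then*

$$w(z')+w(z)=h(z+z'),\qquad w(z')-w(z)=h\gamma,\qquad\text{where }\gamma=\frac{h^2}{3(h-1)}.\tag{8}$$

PROOF. Near $z$ the function $\phi$ is a polynomial, and $\phi'(z)=2z-w(z)$. By (5), $\Phi(z)=\Phi'(z)=0$, which gives (6). The sign condition in (5) then gives (7).

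On $(z,z')$ we have

$$\phi'(x)=2x-w(z)1_{\{x<z+1\}}-w(z')1_{\{x>z'-1\}}.$$

The function $\phi$ vanishes at both ends of this interval and has integral zero. So $\phi'$ is orthogonal to $1$ and to $x-(z+z')/2$. These are the two equations (8). □

**3. A uniform distribution and an atom—the sharp lower bound for $\mu\ge5/4$.**

THEOREM 4. *Let $\mu\ge5/4$. There is a unique $h\in(3/2,5/2]$ such that*

$$\frac1{\mu^2}=\frac{h^3(2h-3)(3h-4)}{9(h^2-2)^2},\tag{9}$$

*and*

$$A(\mu)=1-\frac{2(h-1)(2h-3)(h^2+h-3)}{9(h^2-2)^2}.\tag{10}$$

*Up to translation and reflection, the only least favorable distribution is*

$$(1-p)\delta_0+pU_{0,h\mu},\qquad p=\frac{2h(2h-3)}{3(h^2-2)}.$$

REMARK 5. The value $h=2$ gives $A(3/2)=5/6$, attained at $\frac13\delta_0+\frac23U_{0,3}$. As $\mu\to\infty$ we have $h\to3/2$, the ratio of the endpoint to the threshold in the extremal case of Gauss's inequality.

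In the next two lemmas $F$ is an $M$-minimizer and $9/4<M\le25/4$.

LEMMA 6. *We have $c<9/2$, and there is at most one node on each side of $m$.*

PROOF. By (6), $|m|<\sqrt c$. Hence (5) gives

$$0\le\int_{-\sqrt c}^{\sqrt c}\phi\le2M-\tfrac43c^{3/2}.$$

So $c^{3/2}\le75/8$ and $c<9/2$.

Suppose that there are two or more nodes to the right of $m$, and let $z<z'=z+h$ be the last two. Since $w(z)>0$, (8) gives

$$w(z')>h\gamma\ge9/4,\qquad 2z'>\gamma+h\ge3.$$

Here the two weak inequalities amount to $(2h-3)^2(h+3)\ge0$ and $(2h-3)^2\ge0$. By (6), $c=w(z')+z'^2>9/2$, a contradiction. The left side is symmetric. □

LEMMA 7. *There cannot be a node on both sides of $m$.*

PROOF. Suppose that the nodes are $-y<m<x$, with density $f_-$ on $(-y,m)$ and $f_+$ on $(m,x)$. For any measure of this shape whose steps are longer than 1,

$$Q=a^2+2a(f_++f_-)+(2x-2m-1)f_+^2+(2y+2m-1)f_-^2+f_+f_-.$$

Lemma 3 gives

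$$f_+=c-x^2,\quad f_-=c-y^2,\quad 2m=f_--f_+,\quad a=c-m^2-f_+-f_-.\tag{11}$$

We keep $c$ fixed, vary $x$ and $y$ slightly, and use (11) to define a family of unimodal measures. Put $S=x+y$ and $\tau=(x-y)^2$. Then $m=S(x-y)/2$ and $f_\pm=b\mp m$, where $b=c-(S^2+\tau)/4>0$. By substitution, the mass is

$$N=c(S-1)+\tfrac12S^2-\tfrac14S^3+\tfrac14(S-1)(S-2)\tau,$$

and $J=I-2cN$ equals $J_0+J_1\tau+J_2\tau^2$, where

$$\begin{aligned}
J_0&=-2c^2+c\left(\tfrac32S^2-\tfrac13S^3\right)+\tfrac1{12}S^5-\tfrac5{16}S^4,\\
J_1&=\tfrac c2(S^2-2S+3)-\tfrac14S^4+\tfrac56S^3-\tfrac{11}8S^2,\\
J_2&=\tfrac1{48}(S^4-12S^2+20S-15).
\end{aligned}$$

Restore the mass by adding $(M-N)\delta_m$. By the last equation in (11), the resulting measure has $I=2cM+J+(N-M)^2$. Thus $F$ gives a local minimum of

$$\tilde J=J+(N-M)^2$$

on the half-plane $\tau\ge0$, at a point where $N=M$. All derivatives below are taken at this point.

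The steps have lengths $\frac12(S\pm(S-1)\sqrt\tau)>1$, so $S>2$ and $\tau<1$. Also $S<2\sqrt c<5$. If $4\le S<5$, then

$$\partial_\tau\tilde J\le J_1+2J_2\le-\tfrac5{24}S^3(S-4)+\tfrac38S^2-\tfrac{11}3S+\tfrac{49}8<0,$$

which is impossible. Hence $2<S<4$.

*Case $\tau>0$.* Let $\partial=\partial_S+\partial_\tau$. We have

$$\partial N=\frac{S+2}4-a-\frac{(S-1)^2\tau}4=b-\frac{S^2-S-2}4+\frac{(S-1)\tau}2 .$$

So $-(S^2-S-2)/4<\partial N<(S+2)/4$, and $|\partial N|\le5S/8$. Next,

$$\begin{aligned}
\partial^2J={}&c+\left(\tfrac1{24}S^4-\tfrac13S^3+\tfrac34S^2\right)-\tfrac{14}3S-\tfrac58\\
&+\tau\left[c+\tfrac13S^3-3S^2+3S-\tfrac{13}{12}+\tfrac14(S^2-2)\tau\right].
\end{aligned}$$

The quartic in parentheses has derivative $S(S-3)^2/6$, so it is at most its value $4/3$ at $S=4$. The square bracket increases if we put $c=9/2$ and $\tau=1$. It is then decreasing on $[2,4]$ and equals $7/12$ at $S=2$. Therefore

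$$\partial^2\tilde J=\partial^2J+2(\partial N)^2\le\tfrac{25}{32}S^2-\tfrac{14}3S+\tfrac{139}{24}.$$

The right side is convex and is negative at $S=2$ and $S=4$. This contradicts local minimality.

*Case $\tau=0$.* Now $J_1\ge0$ and

$$0=J_0'=S(S-3)\left(\tfrac5{12}S^2-c\right).$$

Put $L(M)=\frac12M^2+\frac94M-\frac{81}{32}$.

If $S=3$, then $J_1=3c-81/8$. So $M=2c-9/4\ge9/2$, and $I(F)=J_0+2cM=L(M)$.

If $S\ne3$, then $c=5S^2/12$ and

$$0\le\partial_S^2\tilde J=S^2(S-3)\left(\tfrac56+\tfrac29(S-3)\right),$$

so $S>3$. Here $M=S^3/6+S^2/12$, whence $M>21/4$ and $S<3.2$. Moreover $I(F)=S^5/12+5S^4/144$, and

$$L(M)-I(F)=\tfrac1{288}(S-3)^3(4S^3+16S^2+27S+27)<0.012.$$

In both cases $9/2\le M\le25/4$ and $I(F)>L(M)-0.012$. Now $G=\frac15\delta_{-1}+\frac45U_{-1,3/2}$ has second moment $2/3$ and $Q(G)=0.5776$. Hence

$$I(MG)-L(M)=0.0776M^2-\tfrac{11}{12}M+\tfrac{81}{32}.$$

This convex function is below $-0.02$ at $M=9/2$ and at $M=25/4$. So $I(MG)<I(F)$, a contradiction. □

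PROOF OF THEOREM 4. Let $F$ be an $M$-minimizer, with $9/4<M\le25/4$. If $m$ were its only node, Lemma 3 would give $m=0$ and $c=M$. Then $\Phi(3/2)=9/8-M/2<0$, contrary to (5). By Lemmas 6 and 7, after a reflection the nodes are $m=-u$ and $h-u$, for some $u$ and some $h>1$.

By (7) the density between the nodes is $2u$. By (6),

$$c=a+2u+u^2=2u+(h-u)^2.$$

So $a=h^2-2hu$ and $M=h^2$. The equation $\Phi(h-u)=0$ reads

$$a+2u(h-1)=\tfrac23h^3-uh^2,\qquad\text{that is,}\qquad u=\frac{h^2(2h-3)}{3(h^2-2)}.$$

Thus for each $h\in(3/2,5/2]$ the only $h^2$-minimizer, up to reflection, is $h^2G_h$, where

$$G_h=(1-p)\delta_{-u}+pU_{-u,h-u},\qquad p=2u/h.$$

The distribution $G_h$ is centered. Its variance $h^2(p/3-p^2/4)$ is the right side of (9).

If $G$ is a centered unimodal distribution with the same variance, then $I(h^2G)\ge I(h^2G_h)$ says that $Q(G)\ge Q(G_h)$. Equality holds only for $G_h$ and its reflection. In particular, distinct values of $h$ give distinct variances. The variance is continuous in $h$, tends to 0 as $h\to3/2$, and exceeds $16/25$ at $h=5/2$. So (9) has a unique solution. Finally,

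$$1-Q(G_h)=2p(1-p)(1-1/h)+p^2(1-1/h)^2,$$

which gives (10). □

**4. The parabola of Hodges and Lehmann—bounds for $\mu\le5/4$.**

THEOREM 8. *Let $0<\mu\le5/4$ and $r=(5/\mu^2+15/16)^{1/2}$. Then*

$$-\frac{3}{5r^6}\le A(\mu)-\frac12-\frac3{5r}\le\frac3{20r^5}.\tag{12}$$

*As $\mu\to0$,*

$$A(\mu)=\frac12+\frac3{5r}+\frac{81}{2560\,r^5}+O(\mu^6).\tag{13}$$

REMARK 9. Since $r>2$, the error in (12) is less than $0.01$. The slope of $A$ at 0 is the constant $3/(5\sqrt5)$ of (3). Even this depends on unimodality. If $\pi$ is discretized on a lattice of span slightly greater than $\mu$, then $|X-Y|\le\mu$ only when $X=Y$, and the slope is halved.

We compare $Q$ with a square integral by averaging over windows of length $3/2$. For a function $\theta$, let $\bar\theta(x)$ be its mean over $[x-\frac34,x+\frac34]$. For a finite measure $F$ put

$$g(x)=\tfrac23F\left(\left[x-\tfrac34,x+\tfrac34\right]\right),\qquad R(F)=Q(F)-2\int g^2.$$

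For $\rho>0$ put $\Pi(x)=\frac12(\rho^2-x^2)$ and

$$D_\rho(F)=2\int(g^2-2g\Pi+\Pi_+^2)\ \ge\ 2\|g-\Pi_+\|^2,\tag{14}$$

the norm being that of $L^2$. If $F$ has mass $M$, then $\int x^2g=\int x^2dF+3M/16$. Hence

$$I(F)=2M\left(\rho^2-\tfrac3{16}\right)-\tfrac8{15}\rho^5+D_\rho(F)+R(F).\tag{15}$$

The quadratic form $R$ has kernel $1_{\{|t|\le1\}}-\frac89(\frac32-|t|)_+=-K''(t)$, where

$$K(t)=\tfrac4{27}\left(\tfrac32-|t|\right)_+^3-\tfrac12(1-|t|)_+^2.$$

For $|t|\le1$ we have $K(t)=t^2/6-4|t|^3/27$. Thus $K$ is continuously differentiable and nonnegative, and it vanishes at 0 and for $|t|\ge3/2$. If $F=a\delta_m+f\,dx$ and $f$ is a step function, integration by parts gives

$$R(F)=-\frac{a^2}3+2a\sum_zw(z)K'(m-z)+\sum_{z,z'}w(z)w(z')K(z-z').\tag{16}$$

LEMMA 10. *Let $F$ be an $M$-minimizer. Let $\chi(x)$ equal $1$ for $|x-m|\le\frac34$, equal $-1$ for $\frac34<|x-m|\le\frac32$, and vanish elsewhere. Then, for every $\rho$,*

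$$R(F)\ge-\frac{a^2}3-\frac1{27},\qquad a\le\frac{27}{32}+\int\chi\,(g-\Pi_+).$$

PROOF. By Theorem 2 the nodes are more than 1 apart. So every term of the first sum in (16) is nonnegative, and only consecutive nodes contribute to the second. By (7), at most one consecutive pair has jumps of opposite signs. After a reflection, it consists of $m<0$ and its right neighbor $z=m+h>0$. Then $|w(m)|w(z)\le4|m|z\le h^2$. As $h>1$, the pair contributes at least

$$-\tfrac8{27}h^2\left(\tfrac32-h\right)_+^3\ge-\tfrac1{27}.$$

The function $\bar\chi$ is symmetric about $m$, equals 1 at $m$ and has integral zero. It is nonnegative for $|x-m|\le3/4$ and nonpositive elsewhere. Since $f(m+t)+f(m-t)$ is nonincreasing for $t>0$,

$$\int\chi g=\int\bar\chi\,dF\ge a.$$

The function $\Pi_++\frac12(x-m)^2$ is convex, so its integral against $\chi$ is nonpositive. Therefore

$$\int\chi\,\Pi_+\le-\tfrac12\int\chi(x)(x-m)^2\,dx=\tfrac{27}{32}.\qquad\square$$

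The upper bounds come from an explicit staircase. For $\ell\ge2$ let $F_\ell$ have the symmetric unimodal density

$$f_\ell=\sum_z\tfrac32z\,1_{(-z,z)},$$

where $z$ runs over the positive members of $\ell-\frac34,\ell-\frac94,\ell-\frac{15}4,\dots$. Let $M_\ell$ be its mass, let $v_\ell$ be the variance of $F_\ell/M_\ell$, and put $g_\ell=\bar f_\ell$.

LEMMA 11. *Let $\ell\ge2$ and $\rho^2=\ell^2-3/8$.*

(a) *$g_\ell=(\Pi+\theta)_+$, where $|\theta|\le1$ and $\bar\theta(x)=0$ for $|x|\ge3/2$.*

(b) *$R(F_\ell)\le0$, $D_\rho(F_\ell)\le0.09\,\ell$, and $D_\rho(F_\ell)=\frac9{320}\ell+O(1)$.*

(c) *$M_\ell\ge\frac59\ell^3$, $M_\ell=\frac23\ell^3+O(\ell)$, and $|5v_\ell+\frac{15}{16}-\rho^2|\le\frac1{10}$.*

PROOF. Let $s(x)=\frac12(\ell^2-t^2)$, where $t$ is the point of $\ell+\frac32\mathbb Z$ nearest to $x$. At a midpoint $z$ of this lattice $s$ drops by $\frac32z$, so $f_\ell(x)=s(|x|)_+$. The function $\bar s$ interpolates $\frac12(\ell^2-x^2)$ linearly at the lattice points. Hence $\bar s=\Pi+\theta_0$, where

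$$\theta_0(t+y)=\tfrac3{16}-\tfrac12y\left(\tfrac32-y\right),\qquad t\in\ell+\tfrac32\mathbb Z,\quad0\le y\le\tfrac32.$$

This periodic function has mean 0 and mean square $9/1280$.

For $x\ge3/4$ we have $g_\ell=\bar s_+$. Let $e\le3/4$ be the distance from 0 to the nearest midpoint. For $0\le x<3/4$,

$$|g_\ell(x)-\bar s(x)|=\tfrac23\left|\int_0^{3/4-x}(s(y)-s(-y))\,dy\right|=e\left(\tfrac34-e-x\right)_+.$$

The $L^2(0,\frac34)$ norm of this difference is $(e^2(\frac34-e)^3/3)^{1/2}<0.053$. Define $\theta=g_\ell-\Pi$ on $(-\frac34,\frac34)$ and $\theta(x)=\theta_0(|x|)$ elsewhere. This proves (a).

In (16) only the two jumps of $f_\ell$ nearest to 0 can interact. They have opposite signs, so $R(F_\ell)\le0$. Also

$$D_\rho(F_\ell)=2\int_{-\ell}^{\ell}\left(\theta^2-(-\Pi)_+^2\right)=\tfrac9{320}\ell+O(1),$$

and for $\ell\ge2$ this is at most

$$4\left(\sqrt{\tfrac9{1280}\left(\ell+\tfrac32\right)}+0.053\right)^2\le0.09\,\ell.$$

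For (c), note that $M_\ell=3\sum z^2$ and $M_\ell v_\ell=\sum z^4$. Put $\kappa(x)=x^3-\frac9{16}x$. The increments of $\kappa(x)$ and of $\kappa(x)(x^2-\frac{21}{16})$ over $[z-\frac34,z+\frac34]$ are $\frac92z^2$ and $\frac{15}2z^4$. If $t$ is the lattice point in $(-\frac34,\frac34]$, the sums telescope to give

$$M_\ell=\tfrac23(\kappa(\ell)-\kappa(t)),\qquad 5v_\ell+\tfrac{15}{16}=\rho^2+\frac{\kappa(t)(\ell^2-t^2)}{\kappa(\ell)-\kappa(t)}.$$

Since $|\kappa(t)|<1/6$ and $\kappa(\ell)-\kappa(t)\ge\frac56\ell^3$, (c) follows. □

PROOF OF THEOREM 8. Note that $r^2=5v+15/16$.

*Upper bounds.* The variance $v_\ell$ is continuous in $\ell$. By Lemma 11(c) and $r>2$, there is $\ell\ge2$ with $v_\ell=v$, and $0<\ell^2-r^2<1/2$. Take $\rho^2=\ell^2-3/8$. By (15) and Lemma 11(b),

$$Q(F_\ell)\le2M_\ell\rho^2-\tfrac25M_\ell r^2-\tfrac8{15}\rho^5+D_\rho(F_\ell).$$

The weighted arithmetic–geometric mean inequality gives

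$$2M_\ell\rho^2\le\tfrac25\cdot\frac{3M_\ell^2}r+\tfrac15\cdot2M_\ell r^2+\tfrac25\cdot\tfrac43\rho^5.$$

Consequently

$$A(\mu)\le\frac12+\frac{Q(F_\ell)}{2M_\ell^2}\le\frac12+\frac3{5r}+\frac{D_\rho(F_\ell)}{2M_\ell^2}.$$

Lemma 11 now gives the upper bounds in (12) and (13).

*Lower bounds.* Take $\rho=r$ and $M=\frac23r^3$, and let $F$ be an $M$-minimizer. If $G$ is a centered unimodal distribution of variance $v$, then $M^2Q(G)+2Mv\ge I(F)$. By (15),

$$A(\mu)\ge\frac12+\frac3{5r}+\frac9{8r^6}\bigl(D_r(F)+R(F)\bigr).\tag{17}$$

Since $\|\chi\|^2=3$, Lemma 10 and (14) give

$$\frac{a^2}3\le\frac23\left(\frac{27}{32}\right)^2+2\|g-\Pi_+\|^2\le\frac{243}{512}+D_r(F).$$

So $D_r(F)+R(F)\ge-\frac{243}{512}-\frac1{27}>-\frac8{15}$. This completes the proof of (12).

For (13), take $\ell^2=r^2+3/8$ and put $\Delta=\|g-g_\ell\|$. Below, $C$ denotes various absolute constants. By Lemma 11(a), $g_\ell-\Pi\ge\theta$, with equality where $g_\ell>0$. Thus

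$$D_r(F)-D_r(F_\ell)=2\Delta^2+4\int(g_\ell-\Pi)(g-g_\ell)\ge2\Delta^2+4\int\bar\theta\,d(F-F_\ell).\tag{18}$$

As $|g_\ell-\Pi_+|\le1$, Lemma 10 gives $a\le\sqrt3\Delta+C$.

By Theorem 2 and (7), the variation of $f$ on $[-3,3]$ is at most $C$, and the same holds for $f_\ell$. Hence there is a number $\beta$ with $|f-f_\ell-\beta|\le C$ on $[-3,3]$. Averaging gives $|g-g_\ell-\beta|\le C(1+a)$ on $[-1,1]$, so $|\beta|\le C(1+\Delta)$.

The function $\bar\theta$ is bounded by 1 and vanishes outside $[-\frac32,\frac32]$. Therefore the last integral in (18) is at most $C(1+\Delta)$ in absolute value. Using Lemma 10 again,

$$D_r(F)+R(F)\ge D_r(F_\ell)+2\Delta^2-\tfrac13(\sqrt3\Delta+C)^2-C(1+\Delta)\ge\tfrac9{320}r-C.$$

With (17), this completes the proof of (13). □

**5. Gauss's width—least favorable distributions as $\mu\to0$.** The staircases $F_\ell$ are not merely a convenient choice. Away from the center, every least favorable distribution has steps of asymptotically the same width. The next theorem is stated on the original scale, with variance 1.

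THEOREM 12. *A least favorable distribution exists for every $\mu>0$. Choose one with mean zero for each $\mu$. As $\mu\to0$, these distributions converge weakly to the one with density $\pi$.*

*Fix $\delta>0$. For small $\mu$, the chosen distribution has on each of $[\delta,\infty)$ and $(-\infty,-\delta]$ a density which is a step function with finitely many jumps. The distances between consecutive jumps in either half-line are $(3/2+o(1))\mu$, uniformly.*

REMARK 13. Since $\pi$ is positive on $(-\sqrt5,\sqrt5)$, the number of jumps is at least $(4\sqrt5/3-o(1))/\mu$. So (1) cannot be reduced, for all $\mu$, to mixtures of a bounded number of uniform distributions.

PROOF OF THEOREM 12. *Existence and stationarity.* We use the scale of Section 2. By compactness, some $F$ minimizes $Q$ among unimodal distributions with $\int x^2dF\le v$. Comparison with a Gaussian distribution shows that $Q(F)<1$. The support of $F$ is therefore an interval longer than 1, and dilating $F$ strictly decreases $Q$. So $F$ has variance $v$ and mean zero. This proves existence. It also shows that every centered least favorable distribution, rescaled, is such a minimizer $F$.

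Let $m$ be a mode of $F$ and put $V(x)=F([x-1,x+1])$. By first variation, $F$ minimizes $\int V\,dG$ among distributions $G$ unimodal at $m$ with $\int x^2dG\le v$. The inequality of Johnson and Rogers [9] says that $m^2\le3v$. So $U_{m,-m/2}$, whose second moment is $m^2/4$, satisfies the constraint strictly.

By the multiplier theorem for convex programs, there is $\lambda\ge0$ such that $F$ minimizes $\int(V+\lambda x^2)\,dG$ over all distributions unimodal at $m$ with finite second moment. We have $\lambda>0$, because $\int V\,dU_{m,z}\to0<Q(F)$ as $z\to\infty$. Thus $F/\lambda$ is stationary at $m$.

*Convergence.* Return to variance 1. By [6], $P(|X-Y|\le t)$ is concave in $t\ge0$. For $t\ge\mu$ it is therefore at most $t(2A(\mu)-1)/\mu$. By Theorem 8, every weak limit point satisfies

$$P(|X-Y|<t)\le2t\cdot\frac3{5\sqrt5},\qquad t>0.$$

The limit is unimodal and has no atom, so it has a density $f_0$. Fatou's lemma gives $\int f_0^2\le3/(5\sqrt5)$. Since $\int x^2f_0\le1$, we also have $\int f_0\pi\ge3/(5\sqrt5)$. By (3), $\|f_0-\pi\|^2\le0$. Tightness now gives the convergence.

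*The steps.* We use the scale of Section 2 again and treat the right side. By Lemma 1, the nodes of $F/\lambda$ in $(m+1,\infty)$ are finitely many points $x_1<\dots<x_n$, and they are isolated from $x_2$ on. As 0 is the only mode of $\pi$, we have $\mu m\to0$. The density is constant on $(m+1,x_1)$ and on $(x_1,x_2)$, whereas $\pi$ is constant on no interval $(0,\eta)$. It follows that $x_1$ and $x_2$ exist for small $\mu$, and that $\mu x_2\to0$.

For $2\le j<n$ put $h_j=x_{j+1}-x_j$ and $\varepsilon_j=h_j-3/2$, and define $\gamma_j$ by (8). Solving (8) gives

$$w(x_j)=h_jx_j+\gamma_j\varepsilon_j,\qquad w(x_{j+1})=h_jx_{j+1}-\gamma_j\varepsilon_j.$$

By (7), $x_j>0$ and $h_j<2$, so $|\varepsilon_j|<1/2$. Equating the two expressions for $w(x_{j+1})$, we obtain

$$\varepsilon_{j+1}(x_{j+1}+\gamma_{j+1})=\varepsilon_j(x_{j+1}-\gamma_j),\qquad 2\le j<n-1.$$

Always $\gamma_j\ge4/3$. By (8), $w(x_j)>0$ gives $\gamma_j<x_j+x_{j+1}<2x_{j+1}-1$. Hence

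$$|x_{j+1}-\gamma_j|<x_{j+1}-1<x_j+1.$$

So $|\varepsilon_j|(x_j+1)$ is nonincreasing in $j$. Whenever $\mu x_j\ge\delta$,

$$|\varepsilon_j|\le\frac{x_2+1}{2(x_j+1)}\le\frac{\mu(x_2+1)}{2\delta}\longrightarrow0.\qquad\square$$

## REFERENCES

[1] BAMBER, D. (1975). The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *J. Math. Psych.* **12** 387–415.

[2] CLARKSON, E., DENNY, J. L. and SHEPP, L. (2009). ROC and the bounds on tail probabilities via theorems of Dubins and F. Riesz. *Ann. Appl. Probab.* **19** 467–476.

[3] DHARMADHIKARI, S. and JOAG-DEV, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press, Boston.

[4] DUBINS, L. E. (1962). On extreme points of convex sets. *J. Math. Anal. Appl.* **5** 237–244.

[5] GRECHUK, B. and ZABARANKIN, M. (2026). Sharp Chebyshev inequalities for log-concave densities and distribution functions. arXiv:2612.03524.

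[6] HODGES, J. L. and LEHMANN, E. L. (1954). Matching in paired comparisons. *Ann. Math. Statist.* **25** 787–791.

[7] HODGES, J. L. and LEHMANN, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27** 324–335.

[8] ION, R. A., KLAASSEN, C. A. J. and VAN DEN HEUVEL, E. R. (2022). Sharp inequalities of Bienaymé–Chebyshev and Gauß type for possibly asymmetric intervals around the mean. arXiv:2208.08813.

[9] JOHNSON, N. L. and ROGERS, C. A. (1951). The moment problem for unimodal distributions. *Ann. Math. Statist.* **22** 433–439.

[10] MATTNER, L. (1993). Extremal problems for probability distributions: A general method and some examples. In *Stochastic Inequalities*. IMS Lecture Notes Monogr. Ser. **22** 274–283.

[11] MOTZKIN, T. S. and STRAUS, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* **17** 533–540.
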